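# Rank lower bounds for splitting methods in low-rank and sparse matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank of the iterates when a splitting method is applied to the convex model for separating an $n\times n$ matrix into low-rank and sparse components. He, Tao and Yuan removed the correction steps from such methods in order to keep this rank small. We construct random instances that have a unique, exactly recovered solution of rank one and an arbitrarily small fixed fraction of outliers. On these instances their method, started at zero with a fixed admissible proximal parameter, reaches rank $\Omega(n)$ for every constant penalty and every order of the blocks. The signs of the outliers are correlated only within patches of bounded size. Two further bounds apply to methods that compute the Lagrange multiplier, with or without correction steps. A method built from entrywise operations and partial singular value decompositions in $b$-bit arithmetic needs $\Omega(n/b)$ singular triplets or $\Omega(n^2/b)$ other global scalars. On an explicit instance, a method built from exact thresholding steps must take a step of rank $\Omega(n)$, however long it runs.

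**Keywords:** Convex programming, splitting method, correction step, robust principal component analysis, singular value thresholding, lower bound

---

## 1 Introduction

We study the convex model for recovering low-rank and sparse components from incomplete, noiseless observations [3, 4, 17]:

$$\min\big\{\|A\|_*+\tau\|E\|_1 \ \big|\ A+E+Z=C,\ \ P_\Omega Z=0\big\},\qquad \tau=1/\sqrt n. \tag{1.1}$$

Here $\Omega$ is the set of observed positions, $P_\Omega$ sets all other entries to zero, and $C=P_\Omega C\in\Re^{n\times n}$ is the data. The model has $m=3$ blocks. When all entries are observed, $Z$ may be dropped, and then $m=2$.

The expensive step of a splitting method for (1.1) is the singular value decomposition (SVD) that produces the iterate $A^k$. If $A^k$ has low rank, a partial SVD suffices. He, Tao and Yuan [9] observed that the correction steps of earlier multi-block methods tend to raise the rank. They designed a convergent method without such steps, and reported that its rank is stable on instances of (1.1) whose outliers have independent signs. Low-rank iterates are also observed and exploited in [2, 3, 14]. Later work determined the smallest admissible proximal parameter of the method for $m=3$ [11]. Our question concerns its original purpose: can the low rank of the iterates be guaranteed, at least under the conditions that guarantee exact recovery?

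The guarantees known to us are local or asymptotic. Under nondegeneracy conditions, splitting methods identify the rank of the solution after finitely many iterations [12, 13]. Under strict complementarity conditions, projected gradient and extragradient methods keep a low rank from a warm start [6, 7]. So do augmented Lagrangian subproblems in semidefinite programming [5]. On the negative side, [7, Lemma 5] exhibits a subgradient step of rank at least two near a rank-one solution, and [5] gives examples showing that its local assumptions are needed. We know of no lower bound that grows with $n$, holds for all penalties, and applies in the exact recovery regime of (1.1).

We prove three such bounds.

1. Fix an outlier density and a proximal parameter $\mu\ge m-1$. Let the signs of the outliers be random but constant on $d\times d$ patches, where $d$ is a large constant. Suppose that the outliers are not negligible in size, in the sense of the Assumption in Section 3. Then, with high probability, the method of [9] started at zero reaches rank $\Omega(n)$ for all constant penalties and all block orders (Theorem 4.4). Under full observation this extends to nondecreasing penalties that at most double at each step. It occurs on rank-one instances covered by the recovery theorem of Candès, Li, Ma and Wright (Corollary 4.5).
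2. On the same instances, consider any method that combines entrywise operations with global outputs such as singular triplets and step sizes. With high probability, it needs $\Omega(n^2)$ bits of such outputs to approximate the multiplier to a small fixed relative accuracy (Theorem 5.1). This covers truncated SVDs and correction steps.
3. For $\rho=1/(2q)$ with $q\ge5$ prime, there is an explicit, strictly complementary, rank-one instance with at most $\rho n$ outliers in each row and column. On it, every exact thresholding method that starts from the data and approximates the multiplier takes a step of rank at least $\rho^2n/2$ (Theorem 5.3).

The order $n$ of the rank bounds is the largest possible. The bounds have a common cause. An optimal multiplier has spectral norm at most one, and it equals $\tau$ times the sign of each outlier. When the signs are correlated, these requirements force it to carry a compensating pattern on the uncorrupted entries. That pattern can reach those entries only through the matrices $A^k$.

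Finally, we indicate the origin of our tools. Counting sign patterns to separate random matrices from low-rank ones goes back to Alon, Frankl and Rödl [1]. Our version allows sparse changes, as in matrix rigidity, which was connected with robust principal component analysis for another purpose in [16]. Lemma 2.1 adapts the residual monotonicity argument of He and Yuan [10].

Section 2 recalls the method and two published results. Section 3 constructs the random instances, and Section 4 proves the main theorem. Section 5 treats general methods, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $J_d$ for the $d\times d$ all-ones matrix. The map $\mathrm{clip}_u$ projects each entry onto $[-u,u]$, and $\mathrm{clip}_\infty$ is the identity. The map $\mathrm{svt}_\alpha$ replaces each singular value $\sigma$ by $\max\{\sigma-\alpha,0\}$. The proximal maps of $\alpha\|\cdot\|_*$ and $u\|\cdot\|_1$ are $\mathrm{svt}_\alpha$ and $Y\mapsto Y-\mathrm{clip}_u(Y)$.

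A *multiplier* of $(A^*,E^*)$ is a matrix in $\partial\|A^*\|_*\cap\tau\,\partial\|E^*\|_1$ that is supported in $\Omega$. It has spectral norm at most $1$ and entries in $[-\tau,\tau]$, and it equals $\tau\,\mathrm{sign}(E^*)$ on the support of $E^*$. If $(A^*,E^*)$ solves (1.1), its multipliers are exactly the dual solutions.

Let $x_1,\dots,x_m$ be the blocks of (1.1) in any order. Let $\theta_1,\dots,\theta_m$ be their objective functions, where the function of $Z$ is the indicator of $\{Z\mid P_\Omega Z=0\}$. We allow the penalty to depend on the iteration.

**Algorithm 1: the method of [9] applied to (1.1).** Start from $x_i^0=0$ and $\Lambda^0=0$. For $k=1,2,\dots$, compute

$$\begin{aligned}
x_1^k&=\operatorname{argmin}_x\ \theta_1(x)-\langle\Lambda^{k-1},x\rangle+\tfrac{\beta_k}2\big\|x+\textstyle\sum_{i\ge2}x_i^{k-1}-C\big\|^2,\\
\Lambda^{k-\frac12}&=\Lambda^{k-1}+\beta_k\big(C-x_1^k-\textstyle\sum_{i\ge2}x_i^{k-1}\big),\\
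x_i^k&=\operatorname{argmin}_x\ \theta_i(x)-\langle\Lambda^{k-\frac12},x\rangle+\tfrac{\mu\beta_k}2\|x-x_i^{k-1}\|^2,\qquad i\ge2,\\
\Lambda^k&=\Lambda^{k-1}+\beta_kR^k,\qquad\text{where } R^k=C-\textstyle\sum_{i=1}^mx_i^k.
\end{aligned}$$

Convergence is proved in [9] for a constant penalty and $\mu>m-1$. The case $m=2$, $\mu=1$ is the alternating direction method. Throughout, we assume that

$$\mu\ge m-1,\qquad 0<\beta_1\le\beta_2\le\cdots,$$

and we put $K=1+\sqrt\mu\ge2$. Define

$$\Delta_i^k=x_i^k-x_i^{k-1},\qquad F_1^k=\sum_{j\ge2}\Delta_j^k,\qquad F_i^k=F_1^k-\mu\Delta_i^k\quad(i\ge2).$$

The optimality conditions of the subproblems are

$$g_i^k:=\Lambda^k+\beta_kF_i^k\in\partial\theta_i(x_i^k),\qquad i=1,\dots,m. \tag{2.1}$$

We also index $g^k$ and $F^k$ by the block names $A,E,Z$.

**Lemma 2.1** *For all $k\ge1$ and all $i$, we have $\|R^k\|\le\|C\|$ and $\|F_i^k\|\le K\|C\|$.*

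*Proof.* Put $\Delta_i^0=0$ and $\beta_0=\beta_1$. Then (2.1) also holds for $k=0$, because $0\in\partial\theta_i(0)$. Fix $k\ge1$ and let

$$\omega=\beta_{k-1}/\beta_k\le1,\qquad U_i=\Delta_i^k-\omega\Delta_i^{k-1},\qquad U=\sum_{i\ge2}U_i,\qquad V=R^k-R^{k-1}.$$

Since $\sum_{i=1}^m\Delta_i^k=-V$, monotonicity of the subdifferentials gives

$$0\le\frac1{\beta_k}\sum_{i=1}^m\langle g_i^k-g_i^{k-1},\Delta_i^k\rangle=-\langle R^k+U,V\rangle-\mu\sum_{i\ge2}\langle U_i,\Delta_i^k\rangle .$$

Let $\Phi_k=\|R^k\|^2+\mu\sum_{i\ge2}\|\Delta_i^k\|^2$. By the identity $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ and $\omega\le1$,

$$\Phi_k-\Phi_{k-1}\le-\|V\|^2-2\langle U,V\rangle-\mu\sum_{i\ge2}\|U_i\|^2\le-\|U+V\|^2 .$$

The last step uses $\mu\ge m-1$. Hence $\Phi_k\le\Phi_0=\|C\|^2$. It follows that $\|R^k\|\le\|C\|$, $\|F_1^k\|\le\|C\|$ and $\mu\|\Delta_i^k\|\le\sqrt\mu\,\|C\|$ for $i\ge2$. □

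We shall use the following published results.

**Sign patterns** (Warren [18], in the form given in [8]). Consider $h$ real polynomials of degree at most $\ell$ in $p\le h$ variables. Their signs take at most $(8e\ell h/p)^p$ different values in $\{-1,0,1\}^h$.

**Exact recovery** ([3, Theorem 1.1], specialized to a constant matrix). There are absolute constants $\rho_0,c_0>0$ with the following property for all large $n$. Let $A^*$ be a nonzero multiple of $J_n$ and let $X$ be a fixed matrix. Let $\Gamma$ be uniformly distributed among the sets of positions of a given cardinality, at most $\rho_0n^2$. Then, with probability at least $1-c_0n^{-10}$, the pair $(A^*,P_\Gamma X)$ is the unique solution of (1.1) with full observation and $C=A^*+P_\Gamma X$.

## 3 The random instances

Fix $\rho\in(0,1)$ and $\mu$. Let

$$\varepsilon=\frac{\rho^2}{32K},\qquad T=\frac{\varepsilon\tau}{4K},$$

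and fix an integer $d\ge(4K/\varepsilon^3)^2$. Choose $\kappa\in(0,\frac12]$ with $2\kappa\log(8e/\kappa)\le\varepsilon^4/8$, and put

$$c=\min\Big\{\frac{\kappa}{2d},\ \frac{\varepsilon^4}{8d^2}\Big\}.$$

The numbers $\varepsilon,d,\kappa,c$ do not depend on $n$. Until the end of Section 5.1, $n=sd$ is sufficiently large in terms of $\rho,\mu,d$.

The set $\Omega$, the matrix $A^*$ and a matrix $M$ of outlier magnitudes are deterministic, subject to the following condition.

**Assumption.** $M$ is nonnegative and supported in $\Omega$, and

- (a) $\|P_\Omega(|A^*|+M)\|\le n$, where $|A^*|$ is taken entrywise;
- (b) $M_{ij}\ge|A^*_{ij}|+\rho$ for at least $\rho n^2$ positions.

Multiplying $C$ by a positive number and dividing the penalties by it leaves all ranks unchanged. Thus (a) fixes the scale, and (b) says that the outliers matter on this scale.

Only the signs are random. Let $W$ be an $s\times s$ matrix of independent uniform signs, and set

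$$S=W\otimes J_d,\qquad E^*=M\circ S,\qquad C=P_\Omega A^*+E^*, \tag{3.1}$$

where $\circ$ is the entrywise product. Since $\operatorname{rank}S\le s$ and $\|S\|=n$, we have

$$\|S\|_*\le n\sqrt s=\frac{\tau n^2}{\sqrt d}\le\varepsilon^2Tn^2. \tag{3.2}$$

The Assumption gives

$$\|C\|\le n,\qquad\|E^*\|\le n,\qquad\langle E^*,S\rangle\ge\rho^2n^2. \tag{3.3}$$

We now show that $S$ is almost orthogonal to every low-rank plus sparse matrix. Partition the positions into $d^2$ *grids* according to the residues of the row and column indices modulo $d$. The restriction of $S$ to each grid is $W$.

The *level sets* of a matrix $Y$ are the sets $\{Y>t\}$ and $\{Y<-t\}$ of positions, for $t>0$. Call a deterministic family of matrices *thin* if, for each grid, the level sets of its members have at most $\exp(\varepsilon^4s^2/4)$ different intersections with that grid.

**Lemma 3.1** *Let $\mathcal Y$ be a thin family. With probability at least $1-e^{-cn^2}$, every matrix $Y$ that differs from a member of $\mathcal Y$ in at most $\varepsilon^2n^2$ entries satisfies*

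$$|\langle Y,S\rangle|\le2\varepsilon n\|Y\|. \tag{3.4}$$

*Proof.* Write $S(D)$ for the sum of the entries of $S$ over a set $D$. For a fixed subset $D$ of a grid, Hoeffding's inequality gives

$$\Pr\big(|S(D)|>\varepsilon^2s^2\big)\le2\exp(-\varepsilon^4s^2/2).$$

Take a union bound over the grids and the possible intersections. Outside an event of probability at most $2d^2\exp(-\varepsilon^4s^2/4)\le e^{-cn^2}$, every level set $D$ of a member of $\mathcal Y$ has $|S(D)|\le\varepsilon^2n^2$. Every level set $D$ of $Y$ then has $|S(D)|\le2\varepsilon^2n^2$. Thus, for $u>0$,

$$|\langle\mathrm{clip}_u(Y),S\rangle|=\Big|\int_0^u\big(S(\{Y>t\})-S(\{Y<-t\})\big)\,dt\Big|\le4u\varepsilon^2n^2 .$$

Since $|y|-u\le y^2/(4u)$ for every real $y$, we also have $\|Y-\mathrm{clip}_u(Y)\|_1\le\|Y\|^2/(4u)$. For $Y\ne0$, add the two bounds and take $u=\|Y\|/(4\varepsilon n)$. □

Put $C^\pm=P_\Omega A^*\pm M$. These two matrices are deterministic.

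**Lemma 3.2** *Let $\mathcal Y_0$ consist of the matrices $L$ and $P_\Omega L$ with $\operatorname{rank}L\le2cn$, and the matrices $\mathrm{clip}_u(C^\pm)$ with $0<u\le\infty$. Then $\mathcal Y_0$ is thin.*

*Proof.* Let $r=\lfloor\kappa s\rfloor$, so that $\operatorname{rank}L\le r$. By rescaling $L$, it suffices to count the sets $\{L>1\}$. The restriction of $L$ to a grid has the form $UV^T$ with $U,V\in\Re^{s\times r}$. Hence the intersection of $\{L>1\}$ with the grid is determined by the signs of the $s^2$ quadratic polynomials $(UV^T)_{ij}-1$ in $2sr\le s^2$ variables. The number of possibilities is at most

$$(8es/r)^{2sr}\le\exp\big(2\kappa s^2\log(8e/\kappa)\big)\le\exp(\varepsilon^4s^2/8),$$

because $x\log(8e/x)$ increases on $(0,1]$. Intersecting with the fixed set $\Omega$ at most doubles the total count.

The level sets of the matrices $\mathrm{clip}_u(C^\pm)$ lie in four nested chains, so they add at most $4(s^2+1)$ intersections. For large $s$, the total is at most $\exp(\varepsilon^4s^2/4)$. □

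## 4 The rank of the iterates

In this section we suppose that $\operatorname{rank}A^*\le cn$, and we work on the event of Lemma 3.1 for $\mathcal Y_0$. This event does not depend on the penalties or on the order of the blocks. We first deal with large penalties.

**Lemma 4.1** *If $\beta_1\ge\varepsilon T$, then $\operatorname{rank}A^1>cn$.*

*Proof.* If $A$ is the first block, then $A^1=\mathrm{svt}_1(\beta_1C)/\beta_1$. Otherwise $A^1=\mathrm{svt}_1(\Lambda^{1/2})/(\mu\beta_1)$. In that case $\Lambda^{1/2}=\beta_1C$ if $Z$ is first, and $\Lambda^{1/2}=\beta_1\mathrm{clip}_{\tau/\beta_1}(C)$ if $E$ is first. So $A^1$ is always a positive multiple of $\mathrm{svt}_1(G)$, where

$$G=\beta_1\mathrm{clip}_u(C),\qquad u\in\{\tau/\beta_1,\infty\}.$$

Let $v=\min\{u,1\}$ and $Y^\pm=\mathrm{clip}_u(C^\pm)$. Then $\beta_1v\ge\min\{\tau,\beta_1\}\ge\varepsilon T$. The matrices $\mathrm{clip}_u(C)$ and $Y^\pm$ have norm at most $vn$, and

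$$\mathrm{clip}_u(C)=\tfrac12(Y^++Y^-)+\tfrac12(Y^+-Y^-)\circ S.$$

The matrix $\frac12(Y^+-Y^-)$ is nonnegative. At the positions in part (b) of the Assumption, its entries are at least $\min\{u,\rho\}\ge\rho v$. Applying (3.4) to $Y^\pm$, we obtain

$$\langle G,S\rangle\ge(\rho^2-2\varepsilon)\beta_1vn^2 .$$

Suppose that $\operatorname{rank}A^1\le cn$. Then (3.4) applies to $\mathrm{svt}_1(G)$, whose norm is at most $\|G\|\le\beta_1vn$. Since $\|G-\mathrm{svt}_1(G)\|_2\le1$, inequality (3.2) gives

$$\langle G,S\rangle\le2\varepsilon\beta_1vn^2+\varepsilon^2Tn^2\le3\varepsilon\beta_1vn^2 .$$

Hence $\rho^2\le5\varepsilon$, contrary to the choice of $\varepsilon$. □

For small penalties we follow the iteration as long as $T_k:=\beta_1+\dots+\beta_k$ is at most $T$.

**Lemma 4.2** *If $T_k\le T$, then $E^k$ has at most $\varepsilon^2n^2/4$ nonzero entries.*

*Proof.* We have $\Lambda^k=\sum_{j\le k}\beta_jR^j$. By (2.1) and Lemma 2.1,

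$$\|g_E^k\|\le T_kn+K\beta_kn\le2KTn=\varepsilon\tau n/2 .$$

At each nonzero entry of $E^k$, the corresponding entry of $g_E^k$ has absolute value $\tau$. □

The next lemma shows that every early iteration of low rank moves the multiplier in the direction of $S$.

**Lemma 4.3** *For all $k\ge1$ we have $\langle P_\Omega R^k,S\rangle\ge-n^2$. If $T_k\le T$ and $\operatorname{rank}A^k\le cn$, then*

$$\langle P_\Omega R^k,S\rangle\ge\rho^2n^2/2 .$$

*Proof.* The first assertion follows from $\|R^k\|\le n$. For the second, since $P_\Omega Z^k=0$, we have

$$Y:=P_\Omega R^k-E^*=P_\Omega(A^*-A^k)-P_\Omega E^k .$$

Here $\|Y\|\le2n$ and $\operatorname{rank}(A^*-A^k)\le2cn$. By Lemma 4.2, inequality (3.4) applies to $Y$. Together with (3.3), it yields $\langle P_\Omega R^k,S\rangle\ge(\rho^2-4\varepsilon)n^2\ge\rho^2n^2/2$. □

On the other hand, $\Lambda^k$ stays close to the unit ball of the spectral norm, so by (3.2) it cannot move far in this direction. This gives the main theorem.

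**Theorem 4.4** *Fix $\rho\in(0,1)$ and $\mu\ge m-1$, and let $d$ and $c$ be as in Section 3. Let $n$ be a sufficiently large multiple of $d$. Let the data be given by (3.1), where the Assumption holds and $\operatorname{rank}A^*\le cn$. With probability at least $1-e^{-cn^2}$, the following statements about Algorithm 1 hold simultaneously for all orders of the blocks.*

1. *For every constant penalty $\beta_k\equiv\beta>0$, there is an integer $N\ge\max\{1,c\tau/\beta\}$ such that at least $\rho^2N/6$ of the matrices $A^1,\dots,A^N$ have rank greater than $cn$.*
2. *If all entries are observed, then for every sequence with $0<\beta_k\le\beta_{k+1}\le2\beta_k$, some $A^k$ has rank greater than $cn$.*

*Proof.* Note that $c\tau\le\varepsilon T$. If $\beta_1\ge\varepsilon T$, both assertions follow from Lemma 4.1, with $N=1$. So assume that $\beta_1<\varepsilon T$, and let $N$ be the last index with $T_N\le T$. Since $\|g_A^N\|_2\le1$, inequality (3.2) gives

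$$\langle g_A^N,S\rangle\le\varepsilon^2Tn^2. \tag{4.1}$$

For the first assertion, $N=\lfloor T/\beta\rfloor$. Hence $N\beta\ge T/2$, $N\ge1/(2\varepsilon)$ and $N\ge c\tau/\beta$.

If some entries are unobserved, then $g_Z^N$ vanishes outside $\Omega$. By (2.1) and Lemma 2.1, we therefore have $\|\Lambda^N-P_\Omega\Lambda^N\|\le K\beta n$, which is trivial under full observation. Also $\|\Lambda^N-g_A^N\|\le K\beta n$. Combining these bounds with (4.1), we get

$$\langle P_\Omega\Lambda^N,S\rangle\le\varepsilon^2Tn^2+2K\beta n^2\le(2\varepsilon^2+4K\varepsilon)N\beta n^2\le\tfrac14\rho^2N\beta n^2 .$$

Let $h$ be the number of indices $1\le k\le N$ with $\operatorname{rank}A^k>cn$. By Lemma 4.3,

$$\langle P_\Omega\Lambda^N,S\rangle=\beta\sum_{k=1}^N\langle P_\Omega R^k,S\rangle\ge\beta n^2\big(\tfrac12\rho^2(N-h)-h\big)\ge\beta n^2\big(\tfrac12\rho^2N-\tfrac32h\big).$$

The two estimates give $h\ge\rho^2N/6$.

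For the second assertion, note that $T<T_{N+1}\le3T_N$. Suppose that $A^1,\dots,A^N$ all have rank at most $cn$. Lemma 4.3 then gives

$$\langle\Lambda^N,S\rangle\ge\tfrac12\rho^2T_Nn^2 .$$

The block $Z$ is absent or identically zero, so $F_A^N$ is a linear combination of $A^N,A^{N-1},E^N,E^{N-1}$. By Lemma 4.2, inequality (3.4) applies to $F_A^N$. Hence, by (2.1), (4.1) and Lemma 2.1,

$$\langle\Lambda^N,S\rangle\le\varepsilon^2Tn^2+2\varepsilon K\beta_Nn^2\le(3\varepsilon^2+2\varepsilon K)T_Nn^2<\tfrac12\rho^2T_Nn^2 .$$

This contradiction completes the proof. □

**Corollary 4.5** *Let $\rho<\min\{\frac14,\rho_0\}$, and let $\mu,d,c,n$ be as in Theorem 4.4. Let all entries be observed, and take $A^*=\frac14J_n$ and $E^*=\frac12P_\Gamma S$. Here $\Gamma$ is a uniformly random set of $\lceil\rho n^2\rceil$ positions, independent of $S$. With probability $1-O(n^{-10})$, the pair $(A^*,E^*)$ is the unique solution of (1.1) and both conclusions of Theorem 4.4 hold.*

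*Proof.* Conditionally on $S$, apply the exact recovery theorem with $X=\frac12S$. Conditionally on $\Gamma$, the Assumption holds with $M=\frac12P_\Gamma J_n$, so Theorem 4.4 applies. □

**Remark 4.6** Early stopping does not avoid these iterates. Either $A^1$ already has high rank, or the high rank occurs while $T_k\le T$. In the latter case $E^k$ has at most $\varepsilon^2n^2/4$ nonzero entries, so most outliers have not yet been detected.

## 5 Methods with correction steps

We now allow correction steps and adaptive parameters. The bounds in this section concern the computation of the multiplier, which is part of the convergence theorem for both algorithms in [9]. They do not apply to methods that only estimate $A^*$, such as the nonconvex method in [15].

### 5.1 Truncated singular value decompositions

A method can cap the rank at each iteration by truncating the SVD. We therefore bound the total number of singular triplets that it computes.

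In a splitting method for (1.1), different positions interact only through singular triplets and through scalars such as step sizes, ranks and stopping decisions. Collect these global outputs in a bit string $\pi$. All other operations are entrywise, so the final multiplier estimate has the form

$$\Lambda_{ij}=\varphi_{ij}(C_{ij},\pi). \tag{5.1}$$

We take (5.1) as the definition of the class of methods. The functions $\varphi_{ij}$ are arbitrary and may even depend on $\Omega,A^*,M$, but they are fixed before $W$ is drawn. The string $\pi$ may depend on $C$ in any way.

**Theorem 5.1** *Let the data be given by (3.1) under the Assumption, and fix the functions $\varphi_{ij}$. With probability at least $1-e^{-cn^2}$, for every string $\pi$ of at most $cn^2$ bits and every multiplier $\Lambda^*$ of $(A^*,E^*)$, the matrix (5.1) satisfies*

$$\|\Lambda-\Lambda^*\|\ge\tfrac12\rho\,\|\Lambda^*\|.$$

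*Proof.* Let $\Gamma$ be the support of $M$, so that $|\Gamma|\ge\rho n^2$. Outside $\Gamma$, the data $C$ does not depend on $W$. Hence, for each string $\pi$, the matrix $Y^\pi=P_{\Gamma^c}\mathrm{clip}_\tau(\Lambda)$ is deterministic.

There are fewer than $2^{cn^2+1}$ strings. The level sets of each $Y^\pi$ have at most $2(s^2+1)$ intersections with a grid. Since $cn^2\le\varepsilon^4s^2/8$, the family $\{Y^\pi\}$ is thin. On the event of Lemma 3.1, we thus have $|\langle Y^\pi,S\rangle|\le2\varepsilon\tau n^2$ for all $\pi$.

A multiplier equals $\tau S$ on $\Gamma$ and has spectral norm at most one. By (3.2),

$$\langle P_{\Gamma^c}\Lambda^*,S\rangle\le\|S\|_*-\tau|\Gamma|\le(\varepsilon-\rho)\tau n^2 .$$

The entries of $\Lambda^*$ lie in $[-\tau,\tau]$, so clipping does not increase the distance to $\Lambda^*$. Consequently,

$$n\|\Lambda-\Lambda^*\|\ge\langle Y^\pi-P_{\Gamma^c}\Lambda^*,S\rangle\ge(\rho-3\varepsilon)\tau n^2\ge\tfrac12\rho\tau n^2 .$$

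It remains to note that $\|\Lambda^*\|\le\tau n$. □

Suppose that a run computes $r$ singular triplets in total and $p$ further global scalars, all stored in $b$-bit words. On the event of the theorem, a relative error below $\rho/2$ requires

$$(2n+1)r+p>cn^2/b .$$

Thus, for a fixed word length and $p=o(n^2)$, the method computes $\Omega(n)$ singular triplets, a constant fraction of the number in a full SVD. This applies in particular to the rank-one instances of Corollary 4.5.

### 5.2 An explicit instance for exact thresholding

Let all entries be observed. A *thresholding method* generates matrices $X_0=C,X_1,X_2,\dots$. Each $X_t$ is obtained from a linear combination of its predecessors by one of two operations:

- an odd function $\Re\to\Re$ applied to all entries;
- the map $\mathrm{svt}_\alpha$ for some $\alpha>0$.

Its multiplier estimates are linear combinations of the $X_t$. All coefficients, functions and thresholds may be chosen with full knowledge of the instance. The class contains both algorithms of [9] and the direct extension of the alternating direction method, with scalar penalties and started at zero. It also contains their relaxed, inertial and adaptive variants.

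Let $q\ge5$ be a prime and $s$ a power of two, and put

$$n=8sq^2,\qquad\rho=\frac1{2q},\qquad\text{so that}\quad s=\frac{\rho^2n}2 .$$

Let $H$ be an $s\times s$ Hadamard matrix. Let $B$ be the $q^2\times q^2$ incidence matrix of the points of $\mathbb F_q^2$ and the nonvertical lines. Define

$$Q=H\otimes B\otimes J_4,\qquad A^*=\begin{pmatrix}J_{n/2}&0\\0&0\end{pmatrix},\qquad E^*=\begin{pmatrix}0&0\\0&Q\end{pmatrix},\qquad C=A^*+E^*. \tag{5.2}$$

Every row and column of $B$ contains $q$ ones. Hence every row and column of $E^*$ has at most $4sq=\rho n$ nonzero entries.

**Lemma 5.2** *The largest singular value of $\tau Q$ is $\sqrt2$, with multiplicity $s$. The pair $(A^*,E^*)$ is the unique solution of (1.1). It has a multiplier whose second singular value is below $0.8$ and whose entries outside the support of $E^*$ have absolute value at most $\tau/4$.*

*Proof.* Two distinct points lie on exactly one nonvertical line if their first coordinates differ, and on none otherwise. Thus

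$$BB^T=qI+J_{q^2}-I_q\otimes J_q .$$

So $B$ has the simple singular value $q$, with constant singular vectors, and its other singular values are $\sqrt q$ or $0$. All singular values of $H$ equal $\sqrt s$. The first assertion follows from $4q\sqrt s\,\tau=\sqrt2$.

Let $B^\circ=(qB-J_{q^2})/(q-1)$. Its entries are $1$ on the support of $B$ and $-1/(q-1)$ elsewhere, and $\|B^\circ\|_2=q^{3/2}/(q-1)$. Put

$$\Lambda^\circ=\begin{pmatrix}\frac2nJ_{n/2}&0\\0&\tau H\otimes B^\circ\otimes J_4\end{pmatrix}.$$

The first block has rank one and spectral norm one. The second has spectral norm $\sqrt{2q}/(q-1)<0.8$. The matrix $\Lambda^\circ$ equals $\tau E^*$ on the support of $E^*$. Its other entries have absolute value at most $\tau/4$, since $q\ge5$ and $n\ge200$. So $\Lambda^\circ$ is a multiplier with the stated properties.

Every feasible pair satisfies $\|A\|_*+\tau\|E\|_1\ge\langle\Lambda^\circ,C\rangle$, with equality at $(A^*,E^*)$. Equality forces $A$ to be a multiple of $A^*$, and $E$ to vanish outside the support of $E^*$. The constraint $A+E=C$ then gives $(A,E)=(A^*,E^*)$. □

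**Theorem 5.3** *Apply a thresholding method to the instance (5.2). As long as all outputs of $\mathrm{svt}$ have rank less than $\rho^2n/2$, every linear combination $\Lambda$ of the generated matrices satisfies*

$$\|\Lambda-\Lambda^*\|\ge\tfrac14\rho\,\|\Lambda^*\|$$

*for every dual solution $\Lambda^*$.*

*Proof.* Let $\mathcal L$ be the span of $A^*$ and $E^*$. It contains $C$. It is invariant under odd entrywise functions, because the entries of $Q$ lie in $\{-1,0,1\}$.

The map $\mathrm{svt}_\alpha$ acts separately on the two diagonal blocks. It sends a multiple of $J_{n/2}$ to a multiple of $J_{n/2}$. By Lemma 5.2, it sends a multiple of $Q$ either to zero or to a matrix of rank at least $s$. By induction, all generated matrices lie in $\mathcal L$ as long as the outputs of $\mathrm{svt}$ have rank less than $s$.

The second diagonal block of $\Lambda$ is therefore $aQ$ for some real $a$. Let $Y$ be the corresponding block of $\Lambda^*$. It agrees with $\tau Q$ on the support of $Q$, so $Y-\tau Q$ is orthogonal to $Q$. Moreover $\|Y\|_2\le1$, whereas $\tau Q$ has $s$ singular values equal to $\sqrt2$. Hence

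$$\|\Lambda-\Lambda^*\|\ge\|Y-aQ\|\ge\|Y-\tau Q\|\ge(\sqrt2-1)\sqrt s .$$

The assertion follows from $\|\Lambda^*\|\le\sqrt n=\sqrt{2s}/\rho$ and $1-1/\sqrt2>\frac14$. □

For $q=5$, at most one tenth of each row is corrupted, and the forced rank is $n/200$. This proof relies on a repeated singular value, which Theorems 4.4 and 5.1 do not need.

## 6 Conclusions

Removing the correction steps does not guarantee low-rank iterates, even when the convex model exactly recovers a rank-one matrix. For each fixed proximal parameter $\mu\ge m-1$, there are such instances on which the method of [9], started at zero, reaches rank proportional to $n$ for every constant penalty and every block order. Correction steps and adaptive parameters do not remove the difficulty for the classes of methods in Section 5, because it comes from the multiplier itself.

Our constants in Section 3 are not optimized, and the results that use them are asymptotic. They do not cover independent signs ($d=1$), so they are consistent with the experiment in [9]. They show that a global low-rank guarantee for Algorithm 1 needs a hypothesis beyond those of the exact recovery theorem. We do not know the smallest patch size for which the linear lower bound holds at a given outlier density.
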